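# A linear time deterministic algorithm for low-rank approximation over finite fields, singly exponential in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an $n\times m$ matrix over $\mathbb F_q$, a rank $r$ and $0<\varepsilon\le1$, we find a matrix of rank at most $r$ whose Hamming distance from the input is within a factor $1+\varepsilon$ of the minimum. The algorithm is deterministic and uses $(q^r/\varepsilon)^{O(r\log(2rq)/\varepsilon^2)}\,nm$ operations, which is $2^{\tilde O(r^2/\varepsilon^2)}nm$ over $\mathbb F_2$. Earlier linear time schemes were randomized and doubly exponential in $r$. Assuming the randomized Exponential Time Hypothesis, our exponent is nearly optimal over $\mathbb F_2$: for any fixed $\gamma,\delta>0$ and $\varepsilon=r^{-\gamma}$, it cannot be lowered to $O((r/\varepsilon)^{2-\delta})$.

*Keywords:* Clustering; Derandomization; Low-rank approximation; Lower bounds

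## 1. Introduction

Let $d(a,b)$ denote the Hamming distance between strings $a,b\in\mathbb F_q^m$. We are given a matrix $A$ with rows $a_1,\dots,a_n\in\mathbb F_q^m$, a set $X\subseteq\mathbb F_q^r$ of $k\ge1$ *labels*, and nonempty sets $Y_1,\dots,Y_m\subseteq\mathbb F_q^r$. An $r\times m$ matrix $V$ is *feasible* if its $j$th column $v_j$ lies in $Y_j$ for every $j$. Let

$$\mathrm{cost}(V)=\sum_{i=1}^n\min_{x\in X}d(a_i,xV),$$

and let OPT be the least cost of a feasible $V$.

This is a clustering problem whose $k$ centers $xV$ depend on one another. If $X$ and all the $Y_j$ equal $\mathbb F_q^r$, then OPT is the least number of entries of $A$ that must be changed to bring its rank down to $r$. We call this case *rank-$r$ approximation*.

Running times count operations on field elements and rational numbers. Our main result is the following.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $s=\lceil r\log_2(2rq)/\varepsilon^2\rceil$. A feasible $V$ with $\mathrm{cost}(V)\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $(ks)^{O(s)}nm$. In particular, for rank-$r$ approximation over $\mathbb F_2$ the time is*

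$$2^{O(\varepsilon^{-2}\,r\log(2r)\,(r+\log(1/\varepsilon)))}\,nm .$$

The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. Under it, the joint dependence on $r$ and $\varepsilon$ is nearly the best possible.

**Theorem 2.** *Assume randomized ETH, fix $\gamma,\delta>0$, and put $\varepsilon=r^{-\gamma}$. No algorithm, even a randomized one, solves rank-$r$ approximation over $\mathbb F_2$ within a factor $1+\varepsilon$ for all $r$ in time $2^{O((r/\varepsilon)^{2-\delta})}(nm)^{O(1)}$.*

## 2. Preliminaries and background

Inaba et al. [2] showed that a small random sample approximates the centroid of a point set. Worah and Sen [1] found such a sample deterministically in linear time. Their aim was to derandomize the linear time clustering method of Kumar et al. [3]. For Euclidean $k$-means and $k$-median, Cohen-Addad et al. [4] have since given a deterministic scheme that is polynomial in the input size and exponential in $k$.

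Fomin et al. [5] extended the method of [3] to dependent centers. For rank $r$ over $\mathbb F_2$ they obtained randomized time $(2/\varepsilon)^{2^{O(r)}/\varepsilon^2}nm$ and deterministic time $m\,n^{2^{O(r)}\varepsilon^{-2}\log(2/\varepsilon)}$. Ban et al. [6] independently gave a randomized almost linear time scheme, also doubly exponential in $r$. They gave a second scheme over $\mathbb F_q$ whose running time is a polynomial of degree $\mathrm{poly}(r\log q/\varepsilon)$, and an ETH lower bound exponential in $1/\varepsilon$.

To our knowledge, no deterministic scheme with time $f(r,\varepsilon)(nm)^{O(1)}$ was known. Neither was any scheme, randomized or not, with time $2^{\mathrm{poly}(r/\varepsilon)}(nm)^{O(1)}$. The double exponential comes from guessing a sample of each of the $2^r$ clusters. For Boolean rank it is unavoidable under ETH [6,7], so an improvement has to use the field.

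We show in Section 3 that $O(s)$ labelled strings in total determine a good solution. In Section 4 we confine these strings to a small pool, by applying the algorithm of [1] in a space of tensors. We need that algorithm in the following weighted form. Its use through inner products is also known as kernel herding [8].

**Lemma 1.** (See [1].) *Let $\phi_1,\dots,\phi_n$ be vectors of norm at most $R$, with probability weights $p_i$ and centroid $c=\sum p_i\phi_i$. With $O(n^2+nN)$ inner products and other operations we can find a multiset of $N$ of them whose centroid is within $R/\sqrt N$ of $c$.*

**Proof.** Let $e$ be the sum of $\phi-c$ over the vectors chosen so far. Since $\sum_ip_i\|e+\phi_i-c\|^2\le\|e\|^2+R^2$, the best next choice raises $\|e\|^2$ by at most $R^2$. Given the Gram matrix, each choice takes $O(n)$ time. □

Our vectors will be too long to write down, so we must avoid the full Gram matrix. We use blocks of growing size, as Chazelle and Matoušek [9] do for $\varepsilon$-approximations.

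**Lemma 2.** *In Lemma 1, $O(nN)$ inner products and other operations suffice for error $7R/\sqrt N$.*

**Proof.** Put $N_t=\lceil(3/2)^tN\rceil$. In round $t=0,1,\dots$, if at least $2N_t$ vectors remain, split them into blocks of between $2N_t$ and $4N_t$ vectors. Use Lemma 1 to replace each block by $N_t$ vectors that share its weight equally. If fewer than $2N_t$ vectors remain, reduce them to $N$ by Lemma 1 and stop.

Round $t$ starts with at most $n2^{-t}$ vectors and costs $O(n2^{-t}N_t)$. The total error is at most $R/\sqrt N+\sum_tR/\sqrt{N_t}\le7R/\sqrt N$. □

## 3. Short samples

Suppose that every label $x$ has a mass $n_x\ge0$ and a probability distribution $\nu_x$ on strings. Define

$$F_\nu(V)=\sum_xn_x\,E_{a\sim\nu_x}[d(a,xV)].$$

We write $a(j)$ for the $j$th letter of $a$, and $[\,\cdot\,]$ for the indicator of a statement.

**Lemma 3.** *Let $0<\eta\le1/4$, let $s_0=\lceil40r\ln(2rq)/\eta^2\rceil$, and fix $V^*$. There is a list of at most $s_0$ triples $(x_t,b_t,\omega_t)$, with $n_{x_t}>0$, $b_t$ in the support of $\nu_{x_t}$, and $\omega_t\in\{2^0,2^1,\dots,2^{s_0^2}\}$, that has the following property. If $V$ satisfies*

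$$\sum_t\omega_t[b_t(j)\ne x_t\cdot v_j]\le\sum_t\omega_t[b_t(j)\ne x_t\cdot v_j^*]\quad\text{for all }j,\tag{1}$$

*then $F_\nu(V)\le(1+16\eta)F_\nu(V^*)$.*

The counting step below is Karger's contraction argument [10], which Khanna et al. [11] extended to linear codes. The layers follow Benczúr and Karger [12]; see Quanrud [13] for matroids. Here the sample must also cope with the errors in all $m$ columns, without a union bound over the columns.

**Proof.** The label $0$ contributes the same nonnegative amount to $F_\nu(V)$ for every $V$, so we discard it. If no mass remains, the empty list works.

*Layers.* Start with $W_0=\{0\}$. While there is mass outside $W_{i-1}$, choose a subspace $W_i\supsetneq W_{i-1}$ that maximizes

$$\lambda_i=\frac{\sum_{x\in W_i\setminus W_{i-1}}n_x}{\dim W_i-\dim W_{i-1}}.$$

This gives $W_1,\dots,W_h$ with $h\le r$. By maximality, $\lambda_1\ge\dots\ge\lambda_h>0$. Put $\pi_x=n_x/\lambda_i$ for $x\in W_i\setminus W_{i-1}$, and $\pi_x=0$ elsewhere.

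For any subspace $W$, maximality applied to $(W\cap W_i)+W_{i-1}$ gives

$$\pi\big((W\cap W_i)\setminus W_{i-1}\big)\le\dim(W\cap W_i)-\dim(W\cap W_{i-1}).$$

Summing over $i$, we get

$$\pi(W)\le\dim W,\qquad\text{while}\qquad\pi(W_i)=\dim W_i.\tag{2}$$

*Counting.* Let $\pi_i(v)=\pi\{x\in W_i:x\cdot v\ne0\}$. This depends only on the linear functional that $v$ induces on $W_i$. By (2), it is at least $1$ if that functional is nonzero. We claim that, for each integer $\alpha\ge1$, at most $(rq)^\alpha$ functionals on $W_i$ have $\pi_i(v)\le\alpha$.

Let $\rho=\dim W_i$. The claim is clear if $\alpha\ge\rho$. Otherwise pick $\rho-\alpha$ vectors of $W_i$ in turn, each with probability proportional to $\pi$ among the vectors outside the span of the earlier ones. After $t$ picks the available mass is at least $\rho-t$, by (2). So a functional with $\pi_i(v)\le\alpha$ vanishes on all the picks with probability at least

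$$\prod_{t=0}^{\rho-\alpha-1}\Big(1-\frac{\alpha}{\rho-t}\Big)=\binom{\rho}{\alpha}^{-1}.$$

Exactly $q^\alpha$ functionals vanish on all the picks, and the claim follows.

*Sampling.* Round $\lambda_i$ up to a power of two $\Lambda_i$, and set $\Lambda_{h+1}=0$. Write $\Lambda(x)=\Lambda_i$ for $x\in W_i\setminus W_{i-1}$. Make $s_0$ independent draws. A draw selects label $x$ with probability $n_x/(r\Lambda(x))\le\pi_x/r$, followed by a string from $\nu_x$. With the remaining probability it is empty and contributes nothing.

For a function $\xi(x,a)$, the estimate

$$\hat\xi=\frac r{s_0}\sum_t\Lambda(x_t)\,\xi(x_t,b_t)$$

has mean $\sum_xn_xE_{\nu_x}[\xi(x,a)]$. We use the functions

$$\xi_{0,v}=[x\cdot v\ne0],\qquad\xi_{j,v}=[a(j)\ne x\cdot(v_j^*+v)]-[a(j)\ne x\cdot v_j^*]\quad(1\le j\le m).$$

All of them satisfy $|\xi_{j,v}|\le[x\cdot v\ne0]$.

Let $D_{ijv}$ be the deviation of $\frac r{s_0}\sum_t[x_t\in W_i]\,\xi_{j,v}(x_t,b_t)$ from its mean. It depends on $v$ only through the functional induced on $W_i$. Let $Z_j$ be the maximum of $|D_{ijv}|/\pi_i(v)$ over all $i$ and $v$ with $\pi_i(v)>0$. Write $|v|=\sum_xn_x[x\cdot v\ne0]$. Since $\Lambda(x)=\sum_{i:\,x\in W_i}(\Lambda_i-\Lambda_{i+1})$, every $v$ satisfies

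$$|\hat\xi_{j,v}-E\hat\xi_{j,v}|\le Z_j\sum_i(\Lambda_i-\Lambda_{i+1})\pi_i(v)\le2Z_j|v|.\tag{3}$$

The variance of $D_{ijv}$ is at most $r\pi_i(v)/s_0$, and its independent summands are bounded by $2r/s_0$. For $u\ge1$, Bernstein's inequality gives

$$\Pr\big(|D_{ijv}|>u\eta\,\pi_i(v)\big)\le2\exp\Big(-\frac{s_0\,\pi_i(v)\,u^2\eta^2}{r(2+4u\eta/3)}\Big)\le2(2rq)^{-10u\pi_i(v)}.$$

Grouping the functionals by $\alpha=\lfloor\pi_i(v)\rfloor$, we obtain

$$\Pr(Z_j>u\eta)\le2r\sum_{\alpha\ge1}(rq)^{\alpha+1}(2rq)^{-10u\alpha}\le2\cdot4^{-7u}.$$

In particular $E[Z_j]\le1.01\eta$.

*All columns at once.* Let $\hat e_j$ be the estimate for the function $[a(j)\ne x\cdot v_j^*]$, so that $\sum_jE[\hat e_j]=F_\nu(V^*)$. Replacing draw $t$ by an independent copy changes $Z_j$ by at most $2r/s_0$, and makes it independent of the $t$th summand of $\hat e_j$. These summands are nonnegative, so

$$E[Z_j\hat e_j]\le(1.01\eta+2r/s_0)E[\hat e_j]\le1.1\eta\,E[\hat e_j].$$

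By Markov's inequality and the tail bound for $Z_0$, some outcome has both $Z_0\le1/4$ and $\sum_{j\ge1}Z_j\hat e_j\le2\eta F_\nu(V^*)$. Fix it, and take $\omega_t=\Lambda(x_t)$ for now.

Suppose that $V$ satisfies (1), and put $v=v_j-v_j^*$. The triangle inequality and (1) give $\hat\xi_{0,v}\le2\hat e_j$, while (3) gives $\hat\xi_{0,v}\ge|v|/2$. Thus $|v|\le4\hat e_j$. Also $\hat\xi_{j,v}\le0$ by (1). So by (3), column $j$ contributes at most $2Z_j|v|\le8Z_j\hat e_j$ to $F_\nu(V)-F_\nu(V^*)$. The sum over $j$ is at most $16\eta F_\nu(V^*)$.

*Small weights.* Condition (1) depends only on the signs of sums $\sum_t\omega_t\sigma_t$ with $\sigma_t\in\{-1,0,1\}$. Scale the smallest weight to $1$. If two consecutive distinct weights have ratio above $2s_0$, halve all the weights above this gap. Both before and after the halving, the part of a sum above the gap is either zero or larger in absolute value than the part below it. Hence no sign changes. When no such gap remains, all weights are at most $(2s_0)^{s_0}\le2^{s_0^2}$. □

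## 4. Efficient derandomization

Lemma 3 only says that a good list exists. Trying all lists of input rows would take time $n^{O(s_0)}$. We therefore replace the unknown clusters by distributions on a small pool that have nearly the same centroids. We begin with points in the unit ball.

**Lemma 4.** *For an integer $K\ge1$ and $0<\eta\le1$ there are numbers $N=(2K/\eta)^{O(1/\eta^2)}$ and $M=O(K^2/\eta^3)$ with the following property. Given vectors $z_1,\dots,z_n$ of norm at most $1$ with probability weights, we can construct $N^2$ sets $P_\sigma$, each of at most $M$ of these vectors, using $N^{O(1)}n$ inner products and other operations. For every subset $S$ of weight at least $1/K$, the weighted centroid $c(S)$ is within $4\eta$ of the convex hull of $P_\sigma$ for all but a $1/(2K)$ fraction of the indices $\sigma$.*

**Proof.** Put

$$\beta=\frac{\eta}{3K},\qquad L=\frac4\beta,\qquad D=\Big\lceil\frac{2\ln(8/\beta)}{\eta^2}\Big\rceil,\qquad M=\Big\lceil\frac{40KL}{\eta^2}\Big\rceil.$$

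Let $N$ be the least prime that is at least $M$ and at least $56^2(D+1)2^D/\beta^2$. Apply Lemma 2 to the vectors

$$\Phi(z_i)=(1,z_i,z_i^{\otimes2},\dots,z_i^{\otimes D}).$$

They have norm at most $\sqrt{D+1}$, and $\langle\Phi(z),\Phi(z')\rangle=\sum_{l=0}^D\langle z,z'\rangle^l$. This selects a list $Q$ of $N$ of the $z_i$, which we index by $\mathbb Z_N$. For $\sigma\in\mathbb Z_N^2$, let $P_\sigma$ consist of the entries in positions $\sigma_1+t\sigma_2$, $1\le t\le M$.

We first show that $c(S)$ is within $3\eta$ of the compact convex set

$$\mathcal C=\{E_Q[fz]:0\le f\le L,\ E_Q[f]=1\},$$

where $E_Q$ averages over the list and $f$ is a function on its positions. Fix a unit vector $\theta$ and let $\tau=\langle\theta,c(S)\rangle$. By separation, it is enough to find a point of $\mathcal C$ whose inner product with $\theta$ is at least $\tau-3\eta$.

All the values $\langle\theta,z_i\rangle$ lie in $[-1,1]$. So at least an $\eta/3$ fraction of the weight of $S$, and hence total weight at least $\beta$, has $\langle\theta,z_i\rangle\ge\tau-\eta$.

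For $y\in[-1,1]$, let $\psi(y)$ be the probability that the average of $D$ independent signs of mean $y$ is at least $\tau-2\eta$. By Hoeffding's inequality, $\psi(y)\ge1/2$ for $y\ge\tau-\eta$, and $\psi(y)\le\beta/8$ for $y\le\tau-3\eta$. Moreover $\psi(y)=\sum_{l\le D}\psi_ly^l$, where $\psi_l$ is the sum of the degree-$l$ Fourier coefficients of a $0/1$ function on $\{\pm1\}^D$. Cauchy–Schwarz and Parseval give $\sum\psi_l^2\le2^D$.

Thus $\psi(\langle\theta,z\rangle)$ is a linear functional of $\Phi(z)$ of norm at most $2^{D/2}$. By the choice of $N$, its average over $Q$ is at least $\beta/2-\beta/8$. So at least a $\beta/4$ fraction of $Q$ has $\langle\theta,z\rangle>\tau-3\eta$. The centroid of this part is the required point of $\mathcal C$.

Now fix $f$ such that $\bar z=E_Q[fz]\in\mathcal C$ is within $3\eta$ of $c(S)$. For uniform $\sigma$, the $M$ positions are uniform and pairwise independent. Let $H$ and $G$ be the averages of $f$ and of $f\,(z-\bar z)$ over these positions. Then $E[(H-1)^2]\le L/M$ and $E[\|G\|^2]\le4L/M$. So $H\ge1/2$ and $\|G\|\le\eta/2$, except with probability at most $20L/(M\eta^2)\le1/(2K)$. When both hold, $\bar z+G/H$ is a convex combination of $P_\sigma$ within $\eta$ of $\bar z$. □

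From now on the rows have positive integer weights $w_i$, which multiply their terms in the cost. Encode a string $a$ as the vector $\bar a\in\{0,1\}^{mq}$ that has a $1$ in each position $(j,a(j))$. Then

$$d(a,b)=m-\langle\bar a,\bar b\rangle=\tfrac12\|\bar a-\bar b\|^2.\tag{4}$$

Given labels $u_1,\dots,u_n\in X$, let $n_x$ be the weight of the rows labelled $x$, and let $\mu_x$ be their weighted centroid in this encoding. Labels with $n_x=0$ are ignored. Put $F(V)=\sum_iw_id(a_i,u_iV)$.

The next lemma uses rings around a rough solution, as in Chen [14]. It lets the rough centers stand in for some rows, as in [15,16].

**Lemma 5.** *Let $0<\eta\le1$, let $B$ be a set of at most $k$ strings, and let $\Delta=\sum_iw_id(a_i,B)$. In time $(2k/\eta)^{O(1/\eta^2)}nm$ we can construct $(2k/\eta)^{O(1/\eta^2)}$ pools, each of $(2k/\eta)^{O(1)}$ strings, with the following property. For every labelling there are distributions $\nu_x$, all supported on one pool, whose centroids $\mu_x'=E_{\nu_x}[\bar a]$ satisfy*

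$$\sum_xn_x\|\mu_x'-\mu_x\|^2\le81\eta^2\Delta,\tag{5}$$

*and such that $F_\nu(V)\le F(V)+3\Delta$ for all $V$.*

**Proof.** Let $b_i\in B$ be nearest to $a_i$, and put $\delta_i=d(a_i,b_i)$ and $K=\lceil196k^3/\eta^2\rceil$. The *group* $(b,\ell)$ consists of the rows with $b_i=b$ and $2^\ell\le\delta_i<2^{\ell+1}$. The *load* of a subset of this group is $2^\ell$ times its weight, so the total load is at most $\Delta$. A subset is *heavy* if its load exceeds $\Delta/K$, and *light* otherwise.

There are fewer than $K$ heavy groups. Apply Lemma 4 to each, with normalized weights and the vectors $z_i=(\bar a_i-\bar b)/2^{\ell/2+1}$. Pool $\sigma$ consists of $B$ and the rows in the sets $P_\sigma$ of all the heavy groups. An inner product takes $O(m)$ time, which gives the stated bounds.

Fix a labelling. It cuts each group into *pieces* of equal label. There are fewer than $K$ heavy pieces, and each has at least a $1/K$ fraction of the weight of its group. So a single $\sigma$ satisfies Lemma 4 for all of them.

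Replace each row of a heavy piece by the distribution on $P_\sigma$ that Lemma 4 gives for that piece. Replace every other row $a_i$ by $b_i$. Let $\nu_x$ be the weighted mixture of the replacements of the rows labelled $x$. Every replacement of $a_i$ is within $2\delta_i$ of $b_i$, and so within $3\delta_i$ of $a_i$. This proves $F_\nu\le F+3\Delta$.

Write $\mu_x'-\mu_x=g_x+g_x'$, where the two terms come from the heavy and the light pieces. The centroid of a heavy piece moves by at most $4\eta\,2^{\ell/2+1}$. By convexity, $\sum_xn_x\|g_x\|^2\le64\eta^2\Delta$.

A light piece with label $x$ in group $(b,\ell)$ has weight at most $\min(n_x,2^{-\ell}\Delta/K)$. Summing two geometric series gives

$$n_x\|g_x'\|\le k\sum_\ell2^{\ell/2+1}\min(n_x,2^{-\ell}\Delta/K)\le14k\sqrt{n_x\Delta/K}.$$

Hence $\sum_xn_x\|g_x'\|^2\le196k^3\Delta/K\le\eta^2\Delta$. The triangle inequality gives (5). □

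We obtain $B$ by solving a slightly smaller instance, in the manner of iterative compression [17]. Put $\eta=\varepsilon/500$, and take $s_0$ from Lemma 3.

**Algorithm Approx-Rank**

*Input:* Rows $a_1,\dots,a_n$ with weights $w_i$ (initially $1$).

*Output:* A feasible $V$ with $\mathrm{cost}(V)\le(1+\varepsilon)\mathrm{OPT}$.

1. If $n\le k$, let $B$ be the set of rows and go to Step 4.
2. Form $\lfloor n/(k+1)\rfloor$ disjoint blocks of $k+1$ rows. In each block find the pair $i\ne i'$ that minimizes $\min(w_i,w_{i'})\,d(a_i,a_{i'})$. In a copy of the instance, delete the lighter row of each such pair and add its weight to the other.
3. Solve the copy recursively, obtaining $V'$. Let $B=\{xV':x\in X\}$.
4. Construct the pools of Lemma 5 for the input rows and $B$.
5. For each pool, enumerate all lists of at most $s_0$ triples $(x_t,b_t,\omega_t)$ with $x_t\in X$, $b_t$ in the pool, and $\omega_t\in\{2^0,\dots,2^{s_0^2}\}$. For each list, form a candidate $V$ by choosing each $v_j\in Y_j$ to minimize $\sum_t\omega_t[b_t(j)\ne x_t\cdot v_j]$.
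6. Return a candidate of least cost.

**Lemma 6.** *The output of Approx-Rank has cost at most $(1+\varepsilon)\mathrm{OPT}$.*

**Proof.** We use induction on $n$. Fix an optimal $V^*$ and optimal labels for it, so that $F(V^*)=\mathrm{OPT}$.

We first show that $\Delta\le5\,\mathrm{OPT}$. If $n\le k$ then $\Delta=0$. Otherwise every block contains two rows $i,i'$ with the same label $x$, and

$$\min(w_i,w_{i'})\,d(a_i,a_{i'})\le w_id(a_i,xV^*)+w_{i'}d(a_{i'},xV^*).$$

So Step 2 changes the cost of any $V$ by at most OPT. The copy has optimum at most $2\,\mathrm{OPT}$. By induction $V'$ costs at most $4\,\mathrm{OPT}$ on the copy, and hence at most $5\,\mathrm{OPT}$ on the input.

Take the pool and the distributions $\nu_x$ that Lemma 5 gives for the optimal labels. Then $F_\nu(V^*)\le16\,\mathrm{OPT}$. Step 5 tries the list of Lemma 3. Since $V^*$ is feasible, the resulting candidate $V$ satisfies (1). Therefore

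$$F_\nu(V)-F_\nu(V^*)\le256\eta\,\mathrm{OPT},$$

and, by the triangle inequality,

$$\sum_xn_x\,d(xV,xV^*)\le F_\nu(V)+F_\nu(V^*)\le48\,\mathrm{OPT}.$$

By (4), the functions $F$ and $F_\nu$ depend on the strings only through the centroids. Using (5) and Cauchy–Schwarz,

$$\begin{aligned}F(V)-F(V^*)&=F_\nu(V)-F_\nu(V^*)+\sum_xn_x\big\langle\mu_x'-\mu_x,\ \overline{xV}-\overline{xV^*}\big\rangle\\&\le256\eta\,\mathrm{OPT}+\sqrt{405\eta^2\,\mathrm{OPT}}\,\sqrt{96\,\mathrm{OPT}}\ \le\ \varepsilon\,\mathrm{OPT}.\end{aligned}$$

Finally, $\mathrm{cost}(V)\le F(V)$. □

*Time complexity:* We have $s_0=O(s)$ and $1/\eta^2\le s_0$. So there are $(ks)^{O(s)}$ pools and lists in total. Forming and evaluating a candidate takes time $O(mq^rs_0r+kmr+knm)$, and $q^r\le2^s$. A call on $n$ rows therefore takes time $(ks)^{O(s)}nm$, apart from its recursive call. That call has at most $(1-\frac1{2k+2})n$ rows, so the sizes of all the calls sum to $O(kn)$. This proves Theorem 1. □

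## 5. A nearly matching lower bound

In this section $q=2$, and the auxiliary notation of Sections 3 and 4 is no longer in force.

We start from a standard consequence of the sparsification lemma [18], the quasilinear PCP theorem [19], and the linear size reductions of [20].

**Lemma 7.** (See [18–20].) *Assume randomized ETH. There are constants $d_0$ and $c_0>0$ such that, for every fixed $\delta'>0$, no bounded-error algorithm with time $2^{O(N^{1-\delta'})}$ estimates within $c_0N$ the maximum cut of a simple graph with $N$ edges and maximum degree at most $d_0$.*

The reduction passes through a weighted problem. A *game* of rank $r$ has rows $\rho$ with weights $\alpha_\rho\ge0$, columns $\kappa$ with weights $\beta_\kappa\ge0$, and payoffs satisfying $|M_{\rho\kappa}|\le\alpha_\rho\beta_\kappa$. Its *mass* is $(\sum\alpha_\rho)(\sum\beta_\kappa)$.

Rows and columns receive labels $u_\rho,v_\kappa\in\mathbb F_2^r$. Each label has prescribed values on a set of coordinates, called its *pattern*. A label whose pattern is the set of all coordinates is *pinned*. The *value* of the game is the maximum of

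$$\sum_{\rho,\kappa}M_{\rho\kappa}(-1)^{u_\rho\cdot v_\kappa}$$

over the labellings that obey the prescriptions.

**Lemma 8.** *Given a game of rank $r$ with $O(1)$ distinct patterns, we can construct a random binary matrix in time polynomial in $2^r$, $1/\varepsilon$ and the size of the game, with the following property. With probability at least $0.9$, the cost of any $(1+\varepsilon)$-approximate rank-$r$ approximation of the matrix determines the value of the game to within $O(\varepsilon)$ times its mass.*

**Proof.** There are three steps. Before each, we rescale so that $\sum\alpha_\rho=\sum\beta_\kappa=1$. Changing the label of one row or column then changes the total payoff by at most twice its weight. New payoffs that are not specified are zero.

*Reduction to pinned labels.* For each row pattern $J$ and each $y$ supported in $J$, add a column of weight $2\cdot2^{-|J|}$ pinned to $y$. Its payoff with a row of pattern $J$ and prescription $u^\circ$ is the product of their weights times $(-1)^{u^\circ\cdot y}$. From these columns, row $\rho$ collects $2\alpha_\rho$ if it obeys its prescription and $0$ otherwise. Treat the original columns symmetrically, and then drop the original prescriptions.

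Repairing a label that violates its old prescription never lowers the total payoff. So the value shifts by a known constant, and the mass grows by a constant factor. Every label is now free or pinned.

*Removal of the pins.* We use a linearity argument in the style of Blum et al. [21]. Add a test row for each $x\in\mathbb F_2^r$ and a test column for each $y\in\mathbb F_2^r$, all of weight $20\cdot2^{-r}$. Their *intended* labels are $x$ and $y$. The intended label of a pinned row or column is its pin.

Consider the pairs in which one member is a test and the other is a test or pinned. The payoff of such a pair is the product of its weights times $(-1)^e$, where $e$ is the inner product of the intended labels. The pair *errs* if the actual inner product differs from $e$. Now drop all the pins. The intended labels collect the largest possible total $C$ from the new payoffs. We claim that the value grows by exactly $C$.

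The old payoffs total between $-1$ and $1$, so an optimal labelling collects at least $C-2$ from the new ones. Hence at most $1/400$ of the test–test pairs err. Call a test *good* if at most $1/20$ of its test–test pairs err. At least $19/20$ of the test rows, and of the test columns, are good.

Good columns have distinct labels, since distinct $y,y'$ have $x\cdot y\ne x\cdot y'$ for half of all $x$. So a vector orthogonal to $v_y$ for at least $7/10$ of all $y$ is orthogonal to more than $2^{r-1}$ vectors, and must be zero.

Write each $x$ as $x'+x''$ with $x',x''$ good, and put $P(x)=u_{x'}+u_{x''}$. Then $P(x)\cdot v_y=x\cdot y$ for at least $9/10$ of all $y$. By the previous paragraph, $P$ is additive and $P(x)=u_x$ for good $x$. Also $P(x)=0$ forces $x=0$. Apply $P^{-1}$ to all row labels and $P^{\mathsf T}$ to all column labels, which preserves inner products. Now $u_x=x$ for good $x$. For good $y$ we have $x\cdot v_y=x\cdot y$ for at least $9/10$ of all $x$, so $v_y=y$.

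A formerly pinned row or column with an unintended label therefore errs against at least $9/20$ of the tests. This loses at least $18$ times its weight and gains at most twice its weight. The claim follows. Again the mass grows by a constant factor.

*Removal of the weights.* Let $g$ be the total number of rows and columns, and put $n=\lceil10(r+g)/\varepsilon^2\rceil$. Make $\lfloor\alpha_\rho n\rfloor$ copies of row $\rho$ and $\lfloor\beta_\kappa n\rfloor$ copies of column $\kappa$, and pad to size $n\times n$. Draw independent bits $A_{ij}$ with $E[(-1)^{A_{ij}}]=M_{\rho\kappa}/(\alpha_\rho\beta_\kappa)$, using uniform bits in the padding.

The distance from $A$ to the matrix $(u_i\cdot v_j)$ is

$$\tfrac12n^2-\tfrac12\sum_{i,j}(-1)^{A_{ij}+u_i\cdot v_j}.$$

By Hoeffding's inequality, the sum is within $\varepsilon n^2$ of its mean for all $4^{rn}$ labellings, except with probability at most $2\cdot4^{rn}e^{-\varepsilon^2n^2/2}<0.1$. The mean can be maximized with equal labels on all copies of a row or column, as we see by optimizing first the rows and then the columns. Its maximum is therefore $n^2(\text{value}\pm O(\varepsilon))$. Since all costs are at most $n^2$, the lemma follows. □

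**Proof of Theorem 2.** Take a graph as in Lemma 7, and put $\nu=\lceil\log_2(N\log^3N)\rceil$. We construct a game whose value determines the maximum cut up to $o(N)$.

*Moving the graph to a cube.* Properly colour the edges with $2d_0$ colours. Give the colours evenly spaced starting points on the cycle of $\nu$ coordinates. Map the vertices independently and uniformly into $\{0,1\}^\nu$. Route each edge by correcting the coordinates in cyclic order, beginning at the starting point of its colour.

After any fixed number of coordinates has been processed, the current point of a path is uniform. So the paths of two disjoint edges meet with probability at most $(\nu+1)^22^{-\nu}$.

Now consider two edges whose common endpoint is mapped to $z$. Their paths consist of points $z+e|_I$ and $z+e'|_{I'}$. Here $e,e'$ are independent uniform vectors, and $I,I'$ are cyclic intervals, each with one end at its own starting point. A common point other than $z$ requires $I\cap I'\ne\emptyset$, so one of the intervals has length $\Omega(\nu)$. Such a point thus exists with probability at most $(\nu+1)^22^{-\Omega(\nu)}$.

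Delete every edge whose path has length zero or takes part in one of these collisions. The expected number of deletions is $O(N/\log N)$, so with probability $1-o(1)$ it is $o(N)$.

Give each point $z$ of the cube a variable $\chi_z\in\{\pm1\}$. On each remaining path, impose $\chi_z\chi_{z'}=-1$ on one edge and $\chi_z\chi_{z'}=1$ on the others. The least number of violated constraints equals the least number of uncut edges in the remaining graph. So it suffices to estimate, up to $o(N)$, the largest number of constraints that can be satisfied.

*The rows.* Put

$$a=\Big\lceil\frac{\nu}{2+2\gamma}+\sqrt\nu\Big\rceil,\qquad b=\nu-2a,\qquad p=2^a,\qquad h=2^b.$$

Then $b=\Theta(\nu)$. Write the points of the cube as $(\rho,j)$, with $\rho\in\{0,1\}^{a+b}$ and $j\in\{0,1\}^a$. Cover the coordinates of $\rho$ by $T=O(1)$ sets $I_1,\dots,I_T$ of size $b$. Let $g_t(\rho)\in\{0,1\}^a$ be the part of $\rho$ outside $I_t$.

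The rank is $r=(T+1)p$. A label has one coordinate for each $j\in\{0,1\}^a$, and one for each pair $(t,g)$ with $t\le T$ and $g\in\{0,1\}^a$. The game has one row for each $\rho$. Coordinate $(t,g)$ of its label is prescribed to be $[g=g_t(\rho)]$. The other coordinates are free, and encode the assignment by $\chi_{(\rho,j)}=(-1)^{u_\rho(j)}$.

*Constraints within a row.* For each cube edge $\{j,j'\}$, add a column pinned to the sum of the unit vectors $e_j+e_{j'}$. Its payoff with row $\rho$ is $\sigma/2$ if there is a constraint $\chi_{(\rho,j)}\chi_{(\rho,j')}=\sigma$, and zero otherwise. Up to a known constant, these columns pay the number of satisfied constraints of this kind.

*Constraints between rows.* For $\tau=(t,g,j)$, let $C_\tau=\{(\rho,j):g_t(\rho)=g\}$, a subcube with $h$ points. Assign each remaining constraint to one subcube that contains it. Let $S_\tau\le\nu h$ be the number of satisfied constraints assigned to $C_\tau$.

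Put $\Lambda=\nu^3$. Let $R_\tau$ be the real matrix with a row $e_z+\sigma e_{z'}$ for each constraint $\chi_z\chi_{z'}=\sigma$ assigned to $C_\tau$, and a row $\Lambda e_z$ for each $z\in C_\tau$. If $\chi_\tau$ is the restriction of $\chi$ to $C_\tau$, then $\|R_\tau\chi_\tau\|^2=\Lambda^2h+4S_\tau$. Expanding the square root,

$$\tfrac12\Lambda\sqrt h\,\|R_\tau\chi_\tau\|=\tfrac12\Lambda^2h+S_\tau\pm\nu^2h/\Lambda^2.\tag{6}$$

We express this norm through a Gaussian embedding of $\ell_2$ into $\ell_1$, a device that Regev and Rosen [22] used for lattice problems. Let $L=10(h+\nu)\Lambda^8$, and take independent standard Gaussian vectors $G_{\tau,1},\dots,G_{\tau,L}$. For fixed $\tau$ and $\chi_\tau$, Gaussian concentration gives

$$\sum_{l=1}^L|\langle G_{\tau,l},R_\tau\chi_\tau\rangle|=(1\pm\Lambda^{-4})\,L\sqrt{2/\pi}\,\|R_\tau\chi_\tau\|\tag{7}$$

except with probability at most $2e^{-L/(\pi\Lambda^8)}$. There are $Tp^22^h$ pairs $(\tau,\chi_\tau)$, so (7) holds for all of them with probability $1-o(1)$.

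The vectors $R_\tau^{\mathsf T}G_{\tau,l}$ have $2^{O(\nu)}$ entries in all, each Gaussian with variance at most $\Lambda^2+\nu$. With probability $1-o(1)$, all of them have absolute value at most $\nu\Lambda$.

Add a column for each triple $(t,j,l)$. Its label is free on the coordinates $(t,\cdot)$, is $1$ on coordinate $j$, and is $0$ elsewhere. Its payoff with row $\rho$ is

$$c\,\big(R_\tau^{\mathsf T}G_{\tau,l}\big)_{(\rho,j)},\qquad\text{where }\tau=(t,g_t(\rho),j)\text{ and }c=\frac{\Lambda\sqrt{\pi h/8}}{L}.$$

The free bit $(t,g)$ chooses a sign for the rows with $g_t(\rho)=g$. With the best signs, the column pays $c\sum_g|\langle G_{\tau,l},R_\tau\chi_\tau\rangle|$, where $\tau=(t,g,j)$.

By (6) and (7), for every assignment these columns together pay a known constant plus $\sum_\tau S_\tau$, with error

$$O(p^2h\,\nu^2/\Lambda^2)=O(2^\nu/\nu^4)=o(N).$$

Rounding the payoffs to $O(\nu)$ bits adds negligible error. So the value of the game determines the maximum cut up to $o(N)$.

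*Parameters.* Give each row weight $1$, and give each column its largest absolute payoff as its weight. There are at most $T+2$ patterns, and the mass is

$$O\big(ph\,(\nu p+pLc\,\nu\Lambda)\big)=N\sqrt h\,\nu^{O(1)}.$$

The choice of $a$ gives $\sqrt h\le p^\gamma2^{-\sqrt\nu}$. Since $\varepsilon=r^{-\gamma}\le p^{-\gamma}$, the product of $\varepsilon$ and the mass is $o(N)$. By Lemma 8, a $(1+\varepsilon)$-approximation determines the maximum cut up to $o(N)$.

Finally, $(r/\varepsilon)^2=r^{2+2\gamma}=N^{1+o(1)}$, and the matrix has size $2^{O(r)}N^{O(1)}=2^{O(\sqrt N)}$. An algorithm as in Theorem 2, repeated a constant number of times, would therefore contradict Lemma 7. □

## 6. Applications and remarks

The distance from a matrix to the matrices of rank at most $r$ is its *rigidity*. Over $\mathbb F_2$ and for fixed $\varepsilon$, Theorem 1 approximates it in deterministic polynomial time for $n\times n$ matrices and $r=O(\sqrt{\log n/\log\log n})$. The randomized schemes of [5,6] are polynomial only for $r=O(\log\log n)$.

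Take $q=2$, $r=k\ge2$, and let $X$ be the set of unit vectors. Our problem is then Binary Constrained Clustering [5], in which the $k$ centers must satisfy an arbitrary given relation in each coordinate. Theorem 1 approximates it deterministically in time $(k/\varepsilon)^{O(k\log k/\varepsilon^2)}nm$. The deterministic bound of [5] is $m\,n^{O(k^2\varepsilon^{-2}\log(2/\varepsilon))}$. Approximation by a matrix of Boolean rank $t$ is a special case with $k=2^t$, so it too has a deterministic linear time scheme for fixed $t$ and $\varepsilon$.

Theorem 2 concerns $\mathbb F_2$ and accuracies that are inverse powers of the rank. We have not determined whether an exponent quadratic in $r$ is necessary for constant $\varepsilon$, nor the best dependence on $q$.
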